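# Critical Learning Rates for the First Steps of Training a Softmax Dense Associative Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The hyperparameter transfer rules of Holtzman, Krotov and Hanin for softmax Dense Associative Memories assume that the softmax stays spread over a positive fraction of the hidden units. We ask at which learning rates this is true at the start of training. We treat the centered, bias-free model on isotropic Gaussian data, with dimension, width and batch size growing in proportion, and with Adam's $\epsilon$ scaled like the gradient. After any fixed number of steps on disjoint batches, the assumption holds on fresh inputs at every effective learning rate $\eta_0$. On the training samples, however, the first step of SGD or Adam gives the softmax weights a power-law tail with exponent $\alpha=\eta_*/\eta_0$, and we compute $\eta_*$ for both optimizers. The training loss per coordinate then stays bounded if $\alpha>2$ and diverges polynomially if $\alpha<2$. If the second batch reuses a fixed fraction of the first, SGD has another sharp threshold at $\alpha=8$. For $2<\alpha<8$, its second step localizes the softmax on asymptotically at least half of all fresh inputs. Adam cannot do this in any fixed number of steps.

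## 1 Introduction

Dense Associative Memories (DenseAMs) are energy-based networks in which one weight matrix both reads the input and writes the output [2]. With a softmax activation, their update rule is a form of attention [3]. Holtzman, Krotov and Hanin [1] adapted $\mu$P-type hyperparameter (HP) transfer [4] to these models. Without biases, their centered softmax DenseAM and its denoising loss are

$$
f_W(x)=\sqrt K\,W^\top C\,\sigma\!\Big(\frac{CW\tanh(x)}{\sqrt N}\Big),\qquad 
\mathcal L(W)=\frac1{2B}\sum_{\mu=1}^B\|f_W(x^\mu+\epsilon^\mu)-x^\mu\|^2 . \tag{1.1}
$$

Here $W\in\mathbb R^{K\times N}$, $\sigma$ is the softmax, and $C=I_K-\mathbf 1\mathbf 1^\top/K$.

The softmax analysis in [1, App. H] is heuristic. It assumes that the participation ratio

$$K_{\rm eff}=\Big(\sum_k\sigma_k^2\Big)^{-1}$$

stays of order $K$, in which case the softmax is called *delocalized*. In the experiments of [1], this holds for Adam and can fail for SGD. The proposed explanation is that units with large softmax weights receive large updates.

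This suggests a question. **At which learning rates does training localize the softmax, and on which inputs and units?** We answer it for the start of training, with isotropic Gaussian data and $N,K,B$ proportional. Our contributions are:

- On disjoint batches, SGD and Adam keep the test loss per coordinate bounded and fresh inputs delocalized, for every fixed effective learning rate $\eta_0$ and number of steps (Theorem 1).

- On the first training batch, one step of either optimizer creates a power law with exponent $\alpha=\eta_*/\eta_0$, where $\eta_*$ is explicit and independent of $N$. The largest weights do not grow. In fact, the unit with the largest softmax weight becomes the unit with the smallest (Theorem 2).

- For both optimizers, the first step localizes the training samples and makes the training loss diverge once $\eta_0>\eta_*/2$, and does neither below this value. We find the exact exponents (Theorem 3).

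- If the second batch reuses samples, SGD already fails at $\eta_*/8$, and the failure reaches fresh inputs (Theorem 4). This gives a rigorous separation between the two optimizers.

Softmax localization has been studied through the random energy model [5], for attention at initialization [6] and for DenseAMs with exponentially many stored patterns [7]. There it is caused by a growing logit variance. In our first step every moment of the logits stays bounded, and training changes the shape of their tail. Sao [8] bounds safe step sizes for cross-entropy through the Taylor radius of the softmax. Power laws whose exponent depends on the step size and batch size are known for the stationary distribution of SGD [9], whereas ours appear after one step.

One-step analyses of two-layer networks in the proportional regime [10, 11] assume activations with bounded derivatives and evaluate the new features on independent data. That a reused sample interacts with its own gradient is well known [12], and it can separate single-pass from multi-pass stability in a stylized regression model [13]. We are not aware of earlier results giving the power law or the thresholds found here.

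**Structure of the article.** Section 2 states the results and Section 3 explains the mechanism. The Appendix contains complete proofs.

## 2 Critical Learning Rates for Softmax DenseAMs

### 2.1 Parameterization

Let $N\to\infty$ with $\kappa=K/N$ and $\rho_B=B/N$ fixed. The initial weights and the data coordinates are independent $\mathcal N(0,1)$ variables. The noise coordinates are independent $\mathcal N(0,\sigma_\epsilon^2)$ variables. We fix $\eta_0>0$ and use the learning rates of [1]:

- **SGD** has learning rate $\eta_0K$.
- **Adam** has learning rate $\eta_0$, fixed $\beta_1,\beta_2\in(0,1)$, bias correction, and $\epsilon_{\rm Adam}=\epsilon_0/\sqrt{KB}$ for any fixed $\epsilon_0>0$.

Gradient entries have size $(KB)^{-1/2}$, so an unscaled $\epsilon_{\rm Adam}$ would eventually dominate them (compare [14]).

When a sample $x^\mu$ is *revisited*, it carries noise $\hat\epsilon^\mu$. We allow either $\hat\epsilon^\mu=\epsilon^\mu$ for all $\mu$, or independently redrawn noise. For one coordinate, put $g=\tanh(x+\epsilon)$ and $\hat g=\tanh(x+\hat\epsilon)$, and define

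$$v=\mathbb E g^2,\qquad m=\mathbb E[xg],\qquad q=\mathbb E[g\hat g]>0,\qquad s^2=e^v-\frac{m^2}{v}>0,\qquad \gamma=\sqrt\kappa\,v-m .$$

The critical learning rates are

$$
\boxed{\ \eta_*^{\rm SGD}=\frac{2\rho_B}{\kappa\,q s^2},\qquad 
\eta_*^{\rm Adam}=\frac{2\sqrt{\rho_B/\kappa}}{\lambda\,qs^2},\qquad \alpha=\frac{\eta_*}{\eta_0}.\ } \tag{2.1}
$$

To define $\lambda$, let $\mathsf z\sim\mathcal N(0,v)$ and $\xi\sim\mathcal N(0,1)$ be independent, and set

$$\mathsf a=e^{\mathsf z-v/2},\qquad \mathsf d=\mathsf a\Big(\frac{\mathsf a-e^v}{\sqrt\kappa}+\frac\gamma v(\mathsf z-v)+s\xi\Big),\qquad \chi=\frac{e^v-1+ve^v}{\sqrt\kappa}+2\gamma,$$

$$\tau_1^2=s^2(e^v-1)+v\,\mathbb E\Big(\mathsf d+\frac\gamma v(\mathsf a-1)\Big)^2,\qquad \tau^2=\tau_1^2+\rho_B(\chi^2+4v^2).$$

Then $\lambda=\mathbb E[\epsilon_0/(\tau|\xi|+\epsilon_0)^2]$. It tends to $\sqrt{2/\pi}/\tau$ as $\epsilon_0\to0$.

| Range of $\eta_0$ | $K_{\rm eff}$ on a training sample after step 1 | Training loss $\mathcal L/N$ after step 1 | Fresh inputs after SGD step 2, with reuse |
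|---|---|---|---|
| $(0,\eta_*/8)$ | order $K$ | $O(1)$ | delocalized |
| $(\eta_*/8,\eta_*/2)$ | order $K$ | $O(1)$ | at least half localized |
| $(\eta_*/2,\eta_*)$ | $N^{2-2/\alpha+o(1)}$ | $N^{2-\alpha+o(1)}$ | not treated |
| $[\eta_*,\infty)$ | $N^{o(1)}$ | $N^{1+o(1)}$ | not treated |

**Table 1.** The phases as $N\to\infty$. The middle two columns apply to both optimizers.

For example, take $\kappa=2$ and $\rho_B=1/2$, as in the softmax experiments of [1], and let $\sigma_\epsilon,\epsilon_0\to0$. Then $\eta_*^{\rm SGD}/8\approx0.29$, while $\eta_*^{\rm Adam}/2\approx3.8$.

### 2.2 Main results

Superscripts $+$ and $++$ mark quantities after one and two steps. We abbreviate "with probability tending to one" as w.h.p. The statement $X=N^{c+o(1)}$ w.h.p. means that $\log X/\log N\to c$ in probability. The symbol $\mathbb E'$ denotes expectation over a fresh sample, with the weights fixed.

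*Disjoint batches.* Without data reuse there is no critical learning rate.

**Theorem 1.** *Run a fixed number of steps of SGD or Adam on disjoint batches. Then, on a fresh sample,*

$$\mathbb E\|f(x+\epsilon)-x\|^2=O(N),\qquad \mathbb E[K/K_{\rm eff}]=O(1).$$

*For Adam, the second bound holds however the batches overlap.*

*The first step.* Let $z^+_{k\mu}=w_k^+\cdot\tanh(x^\mu+\hat\epsilon^\mu)/\sqrt N$ be the logit of unit $k$ on a revisited sample of the first batch, where $w_k$ is row $k$ of $W$.

**Theorem 2.** *After one step of SGD or Adam, the following hold w.h.p. for fixed $t>0$ and a fixed sample $\mu$.*

*(a) The number of pairs $(k,\nu)$ with $e^{z^+_{k\nu}}\ge N^t$ is $N^{2-\alpha t+o(1)}$ if $\alpha t<2$, and zero if $\alpha t>2$. The number of units with $e^{z^+_{k\mu}}\ge N^t$ is $N^{1-\alpha t+o(1)}$ if $\alpha t<1$, and zero if $\alpha t>1$.*

*(b) The unit with the largest softmax weight on sample $\mu$ after the step had weight $(1+o(1))\,s\sqrt{(\kappa/2)\log N}\,/K$ before it.*

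*(c) The unit with the largest softmax weight on sample $\mu$ before the step has the smallest weight after it.*

**Theorem 3.** *After one step of SGD or Adam, evaluate $\mathcal L$ on the revisited batch and $K_{\rm eff}$ on one fixed revisited sample.*

*(a) If $\alpha>2$, then $\mathbb E[K/K_{\rm eff}]=O(1)$ and $\mathbb E\mathcal L=O(N)$.*

*(b) If $\alpha<2$, then w.h.p.*

$$K_{\rm eff}=N^{\max(0,\,2-2/\alpha)+o(1)},\qquad \mathcal L/N=N^{\min(1,\,2-\alpha)+o(1)}.$$

*The second step.* A first step that keeps the loss bounded can still make the next one explode.

**Theorem 4.** *Take two steps of SGD. Suppose that a fixed positive fraction of the second batch, possibly all of it, consists of revisited samples chosen in advance, and that the rest is fresh.*

*(a) If $\alpha>8$, then w.h.p. $\max_k\|w_k^{++}\|=O(\sqrt N)$ and $\mathbb E'[K/K_{\rm eff}]=O(1)$.*

*(b) If $2<\alpha<8$, then w.h.p. a fraction at least $\frac12-o(1)$ of fresh inputs has $K_{\rm eff}=N^{o(1)}$, and*

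$$\max_k\|w_k^{++}\|=N^{4/\alpha+o(1)},\qquad \frac1N\,\mathbb E'\|f(x+\epsilon)-x\|^2=N^{8/\alpha+o(1)}.$$

## 3 Deriving the Critical Learning Rates

### 3.1 Notations

Let $X,G,\hat G\in\mathbb R^{N\times B}$ have columns $x^\mu$, $g^\mu=\tanh(x^\mu+\epsilon^\mu)$ and $\hat g^\mu=\tanh(x^\mu+\hat\epsilon^\mu)$. Applying $\sigma$ to each column, define

$$Z=\frac{WG}{\sqrt N},\quad A=K\sigma(Z),\quad Y=A-\mathbf 1\mathbf 1^\top,\quad R=\frac{W^\top Y}{\sqrt K}-X,\quad U=\frac{WR}{\sqrt N}. \tag{3.1}$$

Lowercase letters denote entries or columns. Thus $r^\mu$ is the residual, and $K/K_{\rm eff}=K^{-1}\sum_ka_{k\mu}^2$. Set

$$\bar u_\mu=\frac1K\sum_ka_{k\mu}u_{k\mu},\qquad d_{k\mu}=a_{k\mu}(u_{k\mu}-\bar u_\mu).$$

Differentiating (1.1), as in [1], gives

$$\nabla_W\mathcal L=\frac H{\sqrt{KB}},\qquad H=\frac{YR^\top+DG^\top}{\sqrt B}. \tag{3.2}$$

Row $k$ of $H$ is $H_k=B^{-1/2}\sum_\mu h_k^\mu$, where $h^\mu_k=(a_{k\mu}-1)r^\mu+d_{k\mu}g^\mu$. The first step is $W^+=W-\eta_0\psi(H)$, with $\psi$ applied entrywise:

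$$\psi(t)=\sqrt{\kappa/\rho_B}\;t\quad\text{(SGD)},\qquad \psi(t)=\frac t{|t|+\epsilon_0}\quad\text{(Adam)}.$$

In both cases $\psi'$ is bounded and Lipschitz. If we put $\lambda=\mathbb E\psi'(\tau\xi)$ for either optimizer, the Adam formula in (2.1) also covers SGD. The matrices $Z^+,A^+,\dots$ are defined by (3.1) with $W^+$ and $\hat G$.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-n})$ for every $n$. We write $V\prec b$, or $V=O_\prec(b)$, if $|V|\le N^\delta b$ w.o.p. for every $\delta>0$. These bounds survive polynomially many unions. For deterministic polynomial $b$ they also pass to conditional expectations, since all moments of the variables concerned grow at most polynomially in $N$.

### 3.2 Approach

Because the weights are tied, unit $k$ writes $a_{k\mu}w_k/\sqrt K$ into the residual and then reads it back in $u_{k\mu}$. To isolate this effect, define $\zeta_{k\mu}$ by

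$$u_{k\mu}=\frac{a_{k\mu}-1}{\sqrt\kappa}+\frac\gamma vz_{k\mu}+s\,\zeta_{k\mu}. \tag{3.3}$$

We show that $\zeta$ is nearly a standard Gaussian independent of $z$. The contribution of sample $\mu$ to its own new logit is then, to leading order,

$$-c\,a\big(a+\sqrt\kappa\,s\zeta\big)=\frac{\zeta^2}{2\alpha}-c\Big(a+\frac{\sqrt\kappa\,s\zeta}2\Big)^2,\qquad c=\frac2{\alpha\kappa s^2}. \tag{3.4}$$

Units with large $a$ are therefore suppressed. The units that gain most have very negative $\zeta$ and a value of $a$ that makes the last square vanish. Since $a$ is log-normal, this tuning costs only a factor $N^{-o(1)}$ in probability. The new weights inherit the tail of $e^{\zeta^2/2\alpha}$, which is a power law with exponent $\alpha$. Adam does not remove this term, because one sample changes each entry of $H$ by only $O_\prec(N^{-1/2})$, and $\psi$ responds linearly on that scale.

The power law loses its variance at $\alpha=2$ and its mean at $\alpha=1$. The largest entry of $A^+$ is about $N^{2/\alpha}$ when $\alpha>2$. The gradient is quadratic in $a$, so the next SGD step moves the corresponding row by about $N^{4/\alpha}$. This exceeds the row's length $\sqrt N$ exactly when $\alpha<8$.

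## Conclusion

The first steps of training a softmax DenseAM have sharp critical learning rates, which do not depend on $N$. They come from data reuse, and the first-step thresholds are invisible to moment checks on the logits. Adam shares the first-step transition with SGD but avoids localization on fresh inputs.

Our results on reuse cover two steps, zero biases and $N\to\infty$. They do not predict the instability observed in [1] at $\eta_0=0.08$ in long runs at finite size. Later epochs, the boundary cases $\alpha=2$ and $\alpha=8$, and the second-step test loss for $\alpha>8$ remain open.

## Appendix A. Lipschitz approximation of random matrices

This appendix combines the Lipschitz concentration approach to random matrices (see [15]) with a standard dyadic interpolation argument.

All our matrices are functions of one standard Gaussian vector, which generates the weights, data and noise. "Lipschitz" refers to this vector and to the Frobenius norm. Rows and columns are indexed by units, by coordinates, or by the samples of a batch, and every matrix is equivariant under permutations of these sets. In particular, $\mathbb EM$ has equal entries whenever its rows and columns are indexed by different sets.

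We use two families of norms,

$$|M|_t=\Big(N^{-2}\,\mathbb E\sum_{i,j}|M_{ij}|^t\Big)^{1/t},\qquad \|M\|_t=\Big(N^{-1}\,\mathbb E\operatorname{tr}\big[(M^\top M/N)^{t/2}\big]\Big)^{1/t}.$$

They agree at $t=2$. They satisfy Hölder's inequality for the products $M\odot M'$ and $MM'/\sqrt N$, respectively. If $M$ is $L$-Lipschitz with mean zero, then Gaussian concentration and a net argument show that its entries and $\|M\|_{\rm op}/\sqrt N$ have every moment norm $O(L)$.

**Definition.** For $2<p\le\infty$, write $M\in\mathcal T_p$ if $|M|_2=O(1)$ and the following holds for each $p_1\in(2,p)$. For every $L\ge1$ there is an $L$-Lipschitz matrix $M_L$ with

$$|M-M_L|_2=O(L^{1-p_1/2}),$$

uniformly in $N$ and $L$.

By averaging over permutations and adding a constant, we may take $M_L$ equivariant with $\mathbb EM_L=\mathbb EM$. Bounded values of $L$ are always covered by $M_L=\mathbb EM$.

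**Lemma A.1.** *Let $M\in\mathcal T_p$.*

*(a) For $2\le t<p$, both $t$-norms of $M-\mathbb EM$ are $O(1)$.*

*(b) The class $\mathcal T_p$ is closed under sums, transposition, multiplication by $C$, and entrywise Lipschitz functions of several matrices.*

*(c) Let $M'\in\mathcal T_{p'}$ with $1/p''=1/p+1/p'<1/2$. If both means have bounded entries, then $M\odot M'\in\mathcal T_{p''}$. If both means vanish, then $MM'/\sqrt N\in\mathcal T_{p''}$.*

*(d) For $2<p_1<p$ there is a constant $c_0$ such that, for any $L=L(N)\ge1$, w.h.p.*

$$\sum_k\big(\|M_{k\cdot}\|-c_0\sqrt N-L\log N\big)_+^2\le N^2L^{2-p_1}\log N.$$

*In particular, w.h.p. every row has norm at most $c_0\sqrt N+2N^{2/p_1}\log N$.*

*(e) If $p=\infty$, then all rows have norm $O(\sqrt N)$ w.o.p. Moreover, $\|M-\mathbb EM\|_{\rm op}\prec\sqrt N$, and $\langle T,M-\mathbb EM\rangle\prec\|T\|_F$ for deterministic $T$.*

*Proof.* (a) Fix $t<p_1<p$ and use approximants for an exponent $p_2\in(p_1,p)$. The centered matrix $M_{2L}-M_L$ has $2$-norm $O(L^{1-p_2/2})$ and $n$-norms $O(L)$ for every $n$. Interpolating with $n$ large bounds its $t$-norms by $O(L^{1-p_1/t})$. Summing over dyadic scales gives

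$$|M-M_L|_t+\|M-M_L\|_t=O(L^{1-p_1/t}). \tag{A.1}$$

Now take $L=1$.

(b) Apply the same operation to the approximants.

(c) Choose finite $p_1<p$ and $p_2<p'$ with $\theta=1/p_1+1/p_2<1/2$. For $\Lambda\ge1$, approximate $M$ and $M'$ at levels $L_j=\Lambda^{1/p_j}$. Clip the approximants at $L_j\Lambda^\delta$, obtaining $\tilde M$ and $\tilde M'$. For the first product we clip the entries, and for the second we clip the singular values divided by $\sqrt N$.

Clipping is a projection onto a convex set, so it preserves Lipschitz constants. By the moment bounds above, the clipped part has every norm $O(\Lambda^{-n})$ for all $n$. The product of $\tilde M$ and $\tilde M'$ is $L$-Lipschitz with $L=2\Lambda^{\theta+\delta}$.

The error is the product of $M-\tilde M$ with $\tilde M'$, plus the product of $M$ with $M'-\tilde M'$. The first has $2$-norm $O(\Lambda^{\theta+\delta-1/2})$. For the second, use Hölder's inequality with exponents $p_1$ and $t$, where $1/t=1/2-1/p_1$. Since $t<p_2$, (A.1) gives $O(\Lambda^{\theta-1/2})$. The total error is $O(L^{1-1/(2\theta+2\delta)})$, and $\theta+\delta$ can be taken arbitrarily close to $1/p''$. Hölder's inequality also bounds the $2$-norm of the product itself.

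(d) Each row norm of $M_L$ is $L$-Lipschitz and, by equivariance, has mean $O(\sqrt N)$. Apply Gaussian concentration to these norms and Markov's inequality to $\|M-M_L\|_F^2$. For the last claim, take $L=N^{2/p_1}$.

(e) Take $L=N^\delta$ and $p_1$ large, so that $\mathbb E\|M-M_L\|_F^2$ is below any prescribed power of $N$. Then apply Gaussian concentration to $M_L$. ∎

To handle the softmax, we use its truncation

$$\Phi_L(z)=\frac{e^z\wedge L}{\max\big(1,\overline{e^z\wedge L}\big)},\qquad z\in\mathbb R^K,$$

where a bar denotes the average over units. On $\{z\le\log L\}$ its Jacobian is either $\operatorname{diag}\Phi_L$ or $\operatorname{diag}\Phi_L-\Phi_L\Phi_L^\top/K$. Hence $\Phi_L$ is $L$-Lipschitz, and

$$\|\Phi_L(z)\|\le\sqrt{KL},\qquad \|\nabla_z\langle b,\Phi_L(z)\rangle\|\le2\|b\|_\infty\sqrt{KL}. \tag{A.2}$$

We also record a consequence of Jensen's inequality:

$$a_{k\mu}\le e^{(CZ)_{k\mu}}\wedge K. \tag{A.3}$$

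**Lemma A.2.** *Let $Z\in\mathcal T_\infty$ and $p>2$. If $\mathbb E(e^{(CZ)_{11}}\wedge K)^{p_1}=O(1)$ for all $p_1\in(2,p)$, then $A=K\sigma(Z)\in\mathcal T_p$.*

*Proof.* Let $z$ be a column of $CZ$ and let $L\le K$. Put $e=e^z$, $e'=e\wedge L$ and $b=\max(1,\overline{e'})$. Then $1\le b\le\bar e$, and

$$K\sigma(z)-\Phi_L(z)=\frac{e-e'}{\bar e}-\frac{(\bar e-b)\,e'}{\bar e\,b}.$$

Since $\|e'\|^2\le KLb$, the second term has squared norm at most $KL(\bar e-\overline{e'})\le\sum_ke_k^2\mathbf 1_{e_k>L}$. The same bound holds for the first term. The left side also has norm at most $2K$, so

$$\|K\sigma(z)-\Phi_L(z)\|^2\le4\sum_k(e_k\wedge K)^2\mathbf 1_{e_k>L}.$$

Therefore $|A-\Phi_L(CZ)|_2=O(L^{1-p_1/2})$. For $L>K$, use the $K$-Lipschitz map $K\sigma$ in place of $\Phi_L$.

Replacing $Z$ by $Z_{L^\delta}$ gives an $L^{1+\delta}$-Lipschitz approximant, at an additional cost $O(L^{-n})$ with $n$ as large as we like. Finally, $|A|_2=O(1)$ by (A.3). ∎

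## Appendix B. Disjoint batches

*Proof of Theorem 1.* A fresh $g$ has independent centered coordinates bounded by one. If all rows of $W$ have norm $O(\sqrt N)$, Hoeffding's lemma gives

$$\mathbb E'e^{p(Cz)_k}=O(1)\quad\text{for every fixed }p. \tag{B.1}$$

By (A.3), this implies $\mathbb E'[K/K_{\rm eff}]=O(1)$.

Each entry of an Adam update has the form $\ell(h)/(\|h\|_*+\epsilon_0)$. Here $h$ lists the values of that entry of $H$ so far, $\ell$ is linear, and $\|\cdot\|_*$ is a norm. This function is odd, bounded and Lipschitz. Boundedness keeps the rows $O(\sqrt N)$ w.o.p. for arbitrary batches, and $K/K_{\rm eff}\le K$ always. This proves the last claim.

For disjoint batches, we show by induction that the current $W$ is centered and lies in $\mathcal T_\infty$. This holds initially, and it also holds for $X$ and $G$.

The matrices $Y$ and $D$ have zero column sums, so they are centered. The matrices $W$, $R$ and $H$ are odd under negation of the underlying Gaussian vector, so they are centered too.

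Lemma A.1(c) gives $Z\in\mathcal T_\infty$. The batch is independent of $W$, so Lemma A.1(e), (B.1) and Lemma A.2 give $A\in\mathcal T_\infty$. Since

$$D=A\odot U-A\odot\big((I-C)(A\odot U)\big),$$

Lemma A.1(b,c) puts $R$, $U$, $D$, $H$ and the next weight matrix in $\mathcal T_\infty$. This closes the induction. On a final fresh batch, $|R|_2$ and $|A|_2$ are $O(1)$, which is the theorem. ∎

## Appendix C. Statistics at initialization

### C.1 Logits and backward signals

**Lemma C.1.** *Fix $n$ samples. On an enlarged probability space there are independent standard Gaussian matrices $\Theta,\Theta'\in\mathbb R^{K\times n}$ such that, up to errors $O_\prec(N^{-1/2})$,*

$$z_{k\mu}=\sqrt v\,\Theta_{k\mu},\qquad \zeta_{k\mu}=\Theta'_{k\mu},\qquad \log a_{k\mu}=z_{k\mu}-v/2,$$

$$\frac{r^\mu\cdot g^\mu}N=\gamma,\qquad \frac{\|r^\mu\|^2}N=s^2+\frac{\gamma^2}v,\qquad \bar u_\mu=u_*:=\frac{e^v-1}{\sqrt\kappa}+\gamma.$$

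*Proof.* We use Gaussian conditioning, as in [16]. Restrict all matrices to the $n$ samples, and write $\simeq$ for entrywise equality up to $O_\prec(N^{-1/2})$. Moment bounds for independent sums give

$$G^\top G/N\simeq vI,\qquad G^\top X/N\simeq mI,\qquad X^\top X/N\simeq I.$$

The matrix $\Theta=WG(G^\top G)^{-1/2}$ is standard Gaussian, and $Z\simeq\sqrt v\,\Theta$. Averaging over its independent rows gives the formula for $\log a$, together with

$$Z^\top Y/K\simeq vI,\qquad Y^\top Y/K\simeq(e^v-1)I.$$

Hence $G^\top R/N=Z^\top Y/\sqrt{KN}-G^\top X/N\simeq\gamma I$.

Let $P$ project onto the orthogonal complement of the columns of $G$. Put

$$V=Y(Y^\top Y)^{-1/2},\qquad \Pi=I-VV^\top,\qquad \Xi=PW^\top V.$$

Given the data and $Z$, the columns of $\Xi$ are independent $\mathcal N(0,P)$ vectors, independent of $\Pi WP$. Since $PR=\Xi(Y^\top Y/K)^{1/2}-PX$, we get

$$\Xi^\top R/N\simeq\sqrt{e^v-1}\,I,\qquad R^\top PR/N\simeq s^2I.$$

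Now decompose

$$U=Z(G^\top G)^{-1}G^\top R+\frac{V\Xi^\top R}{\sqrt N}+\frac{\Pi WPR}{\sqrt N}.$$

The first two terms are $\simeq\gamma Z/v$ and $\simeq Y/\sqrt\kappa$.

The matrix $R$ is determined by the data, $Z$ and $\Xi$. Given these, $\Pi WPR(R^\top PR)^{-1/2}$ has independent $\mathcal N(0,\Pi)$ columns. Adding $V$ times an independent $n\times n$ standard Gaussian matrix produces $\Theta'$. As $V\simeq0$, the third term is $\simeq s\Theta'$. Comparison with (3.3) gives $\zeta\simeq\Theta'$.

The formula for $\|r^\mu\|^2$ follows by splitting $r^\mu$ along $P$. The formula for $\bar u_\mu$ follows by averaging over $k$. ∎

### C.2 Gradient entries

**Lemma C.2.** *The pair $(W_{11},H_{11})$ converges in law to a nondegenerate centered Gaussian vector whose second coordinate has variance $\tau^2$.*

*Proof.* Given $W$, the vectors $h_k^\mu$ are i.i.d. in $\mu$. We treat the fluctuation and the conditional mean of $H_{11}$ separately.

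*Fluctuation.* Lemma C.1 and exchangeability of coordinates give $\mathbb Eh_{11}^2=\mathbb E\|h_1\|^2/N\to\tau_1^2$. Consider

$$\frac1B\sum_\mu(h_{11}^\mu)^2=\frac1B\sum_\mu(Y_{1\mu}R_{1\mu}+D_{1\mu}G_{1\mu})^2.$$

Replace the four matrices by $N^\delta$-Lipschitz approximants with entries clipped at $N^{2\delta}$. The change is negligible in $L^1$, and the result is $N^{-1/2+O(\delta)}$-Lipschitz. So this average concentrates in $L^1$, and $\mathbb E'h_{11}^2\to\tau_1^2$ in probability.

Also $\mathbb E'|h_{11}|^3\prec1$, and $\mathbb E'h_{11}\prec N^{-1/2}$ because $H_{11}\prec1$. By Lyapunov's theorem, the conditional law of $H_{11}-\sqrt B\,\mathbb E'h_{11}$ tends to $\mathcal N(0,\tau_1^2)$.

*Conditional mean.* Write $\approx$ when two vectors differ by $O_\prec(N^{-1/2})$ in Euclidean norm. Put

$$e_l=e^{z_l-v/2},\qquad \tilde f=\frac{W^\top Ce}{\sqrt K},\qquad \tilde d_k=e_k\Big(\frac{w_k\cdot(\tilde f-x)}{\sqrt N}-u_*\Big).$$

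By Lemma C.1, $(e,\tilde f)$ equals $(a,f)$ times a scalar $1+O_\prec(N^{-1/2})$, and $\tilde d_k-d_k\prec N^{-1/2}$.

For a scalar $\phi$ and a vector $y$, Cauchy–Schwarz gives $\|\mathbb E'\phi y\|^2\le\|\mathbb E'yy^\top\|_{\rm op}\,\mathbb E'\phi^2$. For $y\in\{x,g,f\}$ this operator norm is $\prec1$, by Lemma A.1(e) applied to $X$, $G$ and $R+X$. Hence

$$\mathbb E'h_k\approx\mathbb E'[(e_k-1)\tilde f]-\mathbb E'[e_kx]+\mathbb E'[\tilde d_kg]. \tag{C.1}$$

Let $Q=WW^\top/N$, $\delta_l=v(Q_{ll}-1)/2$ and $n_k=\sum_{l\ne k}Q_{kl}w_l$. The entries of $Q-I$ are $\prec N^{-1/2}$, and the row averages of $Q$ are $\prec N^{-1}$.

For one coordinate, symmetry gives $\log\mathbb Ee^{tg}=vt^2/2+O(t^4)$. Under the tilt $e^{tg}$, the means of $g$ and $x$ are $vt+O(t^3)$ and $mt+O(t^3)$, and their covariance is $m+O(t^2)$. Tilting by $e_k$ or $e_ke_l$ keeps the coordinates independent. In particular,

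$$\mathbb E'e_l=e^{\delta_l+O_\prec(1/N)},\qquad \Gamma_{kl}:=\mathbb E'e_ke_l=e^{vQ_{kl}+\delta_k+\delta_l+O_\prec(1/N)}.$$

We evaluate the three terms of (C.1), using $\|W\|_{\rm op}\prec\sqrt N$.

1. For $l\ne k$ we have $\Gamma_{kl}-\mathbb E'e_l=\delta_k+vQ_{kl}+O_\prec(1/N)$. For $l=k$ this difference is $e^v-1+O_\prec(N^{-1/2})$. The matrix $C$ removes the constant $\delta_k$, so
$$\mathbb E'[(e_k-1)\tilde f]\approx\big((e^v-1)w_k+vn_k\big)/\sqrt K.$$

2. The tilted mean of $x$ gives $\mathbb E'[e_kx]\approx mw_k/\sqrt N$.

3. Lemma A.1(e) gives $B^{-1}\sum_\mu d_{k\mu}\prec N^{-1/2}$, so $\mathbb E'\tilde d_k\prec N^{-1/2}$. We may therefore replace $g$ by $g-g_k^\circ$, where $g_k^\circ$ is its mean under the tilt $e_k$ and $\|g_k^\circ\|\prec1$. The term containing $u_*$ then vanishes. Moreover, $\mathbb E'[e_ke_l(g-g_k^\circ)]=v\Gamma_{kl}w_l/\sqrt N+O_\prec(1/N)$ in norm, and $\mathbb E'[e_k(w_k\cdot x)(g-g_k^\circ)]/\sqrt N\approx mw_k/\sqrt N$. Since $w_k\cdot\tilde f/\sqrt N=\kappa^{-1/2}\sum_l(QC)_{kl}e_l$ and $\sum_l|(QC)_{kl}|\prec\sqrt N$, we obtain
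$$\mathbb E'[\tilde d_kg]\approx v(e^vw_k+n_k)/\sqrt K-mw_k/\sqrt N.$$

Adding these terms gives

$$\sqrt N\,\mathbb E'h_k=\kappa^{-1/2}\big((e^v-1+ve^v)w_k+2vn_k\big)-2mw_k+O_\prec(1)$$

in norm. By exchangeability, the first coordinate of the error tends to zero in probability. Finally,

$$(n_1)_1=\frac{W_{11}}N\sum_{l\ge2}W_{l1}^2+\frac1N\sum_{l\ge2}W_{l1}\sum_{i\ge2}W_{li}W_{1i}$$

converges, jointly with $W_{11}$, to $\kappa W_{11}+\sqrt\kappa\,\xi$ with $\xi$ an independent standard Gaussian. Thus $\sqrt B\,\mathbb E'h_{11}$ converges to $\sqrt{\rho_B}(\chi W_{11}+2v\xi)$. Adding the fluctuation, whose variance $\tau_1^2$ is positive, proves the lemma. ∎

## Appendix D. The first step

By Appendix B and Lemma A.1(c), both $W^+$ and $Z^+$ lie in $\mathcal T_\infty$.

### D.1 The logit update

**Lemma D.1.** *There are deterministic numbers $c_N\to c=2/(\alpha\kappa s^2)$ such that w.o.p., for all $k$ and $\mu$,*

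$$z^+_{k\mu}=b_{k\mu}-c_N\,a_{k\mu}\big(a_{k\mu}+\sqrt\kappa\,s\zeta_{k\mu}\big)+O\big(1+a_{k\mu}^{3/2}\big). \tag{D.1}$$

*Here $b_{k\mu}$ agrees w.o.p. with a variable of bounded subgaussian norm. In particular, $|b_{k\mu}|\le(\log N)^{2/3}$ w.o.p.*

*Proof.* Let $H_k^{\setminus\mu}=H_k-h_k^\mu/\sqrt B$, which is independent of sample $\mu$, and set

$$b_{k\mu}=\big(w_k-\eta_0\psi(H_k^{\setminus\mu})\big)\cdot\hat g^\mu/\sqrt N.$$

Since $h_{ki}^\mu\prec1$, the vector in parentheses is within $O_\prec(1)$ of $w_k^+$. It therefore has norm $O(\sqrt N)$ w.o.p., and Hoeffding's lemma gives the claim about $b_{k\mu}$.

Taylor expansion of $\psi$ gives

$$z^+_{k\mu}=b_{k\mu}-\frac{\eta_0}{\sqrt{NB}}\sum_i\psi'(H^{\setminus\mu}_{ki})\big((a_{k\mu}-1)r_i^\mu+d_{k\mu}g_i^\mu\big)\hat g^\mu_i+O_\prec(N^{-1/2}).$$

The part containing $r^\mu$ is $O(1+a_{k\mu})$, because $\|r^\mu\|=O(\sqrt N)$. For the other part, Hoeffding's inequality and then Lemma A.1(e) for $\psi'(H)$ give

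$$\frac1N\sum_i\psi'(H^{\setminus\mu}_{ki})\,g_i^\mu\hat g_i^\mu=q\lambda_N+O_\prec(N^{-1/2}),\qquad \lambda_N=\mathbb E\psi'(H_{11}).$$

By Lemma C.2, $\lambda_N\to\lambda$. Lemma C.1 gives $z=\log a+O(1)$ and $\bar u=O(1)$, so (3.3) yields

$$d=\kappa^{-1/2}a(a+\sqrt\kappa\,s\zeta)+O(1+a^{3/2}).$$

This proves (D.1) with $c_N=\eta_0q\lambda_N/\sqrt{\kappa\rho_B}$, whose limit is $c$ by (2.1). ∎

Absorb $a^{3/2}$ into a small multiple of $a^2$ and maximize (D.1) over $a$. For every $\delta>0$, we obtain w.o.p.

$$z^+_{k\mu}\le b_{k\mu}+(1+\delta)\frac{\zeta_{k\mu}^2}{2\alpha}+O_\delta(1). \tag{D.2}$$

### D.2 The power law

**Lemma D.2.** *Let $I$ be a deterministic set of pairs $(k,\mu)$ with $|I|\asymp N^j$, where $j\in\{1,2\}$. For $t>0$, let $\mathcal N_I(t)$ count its pairs with $z^+_{k\mu}\ge t\log N$. Then $\mathcal N_I(t)\prec1+N^{j-\alpha t}$. Moreover, w.h.p. $\mathcal N_I(t)=0$ if $\alpha t>j$, and $\mathcal N_I(t)=N^{j-\alpha t+o(1)}$ if $\alpha t<j$.*

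*Proof.* Fix a small $\delta>0$. By (D.2), w.o.p. every counted pair has $\zeta^2\ge2\alpha(t-\delta)\log N$. By Lemma C.1, any $n$ distinct pairs all satisfy this inequality with probability $O(N^{-n\alpha(t-\delta)})$. The number of such pairs thus has $n$-th factorial moment $O(N^{n(j-\alpha t+\alpha\delta)})$. Markov's inequality gives the upper bounds.

For the lower bound, let $\ell=\sqrt{2\alpha(t+\delta)\log N}$ and consider the rectangle

$$\zeta\in[-\ell-1,-\ell],\qquad z-\frac v2-\log\frac{\sqrt\kappa\,s\ell}2\in[0,1/\ell].$$

On it, $a+\sqrt\kappa\,s\zeta/2=O(1)$. By (D.1) and (3.4), it follows that $z^+=(t+\delta+o(1))\log N$.

The rectangle has Gaussian measure $\pi_N=N^{-\alpha(t+\delta)+o(1)}$. Moving its sides by $N^{-1/3}$ changes this measure by a factor $1+o(1)$. By Lemma C.1, one pair lies in the rectangle with probability $(1+o(1))\pi_N$, and two distinct pairs do with probability $(1+o(1))\pi_N^2$. Chebyshev's inequality completes the proof. ∎

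*Proof of Theorem 2.* Part (a) is contained in Lemma D.2.

For (b), fix $\mu$. W.h.p. $\max_k\zeta_{k\mu}^2\le(2+o(1))\log N$, while the largest new logit is $(1/\alpha+o(1))\log N$. As this logit is positive, (D.1) forces $a=O(\sqrt{\log N})$ for the winning unit. The error in (D.1) is then $o(\log N)$. Now (3.4) forces

$$\zeta^2=(2+o(1))\log N,\qquad (a+\sqrt\kappa\,s\zeta/2)^2=o(\log N),$$

which gives (b).

For (c), recall that the gap between the two largest of $K$ independent standard Gaussians, multiplied by $\sqrt{2\log K}$, converges to an exponential variable. By Lemma C.1, w.h.p. the largest weight is $a_{\max}=\exp((1+o(1))\sqrt{2v\log N})$, and every other unit has $a_{\max}^2-a^2\ge a_{\max}^2/\log N$. By (D.1), $z^+=-c_Na^2+O(a_{\max}^{3/2})$ for all units. The initial leader therefore has the smallest new logit. ∎

### D.3 Participation ratio and training loss

We need three further estimates.

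First, the column averages of $Z^+$ are $O(1)$ w.o.p. by Lemma A.1(e). Combining (D.2) with Lemma C.1 and Hölder's inequality gives

$$\mathbb E\big(e^{(CZ^+)_{11}}\wedge K\big)^p=O(1)\qquad(0<p<\alpha). \tag{D.3}$$

The truncation at $K$ makes the exceptional events negligible.

Second, apply Lemma D.2 to one column, along a fine finite grid of values $t\le1/\alpha$. This gives

$$\sum_ke^{z^+_{k\mu}}\prec N^{\max(1,1/\alpha)}+\max_ke^{z^+_{k\mu}}. \tag{D.4}$$

Third, by equivariance and Lemma A.1(c), we can write

$$W^+W^{+\top}=N\omega_NI+\omega_N'\mathbf 1\mathbf 1^\top+\sqrt N\,S,$$

with deterministic $\omega_N,\omega'_N$ and a centered matrix $S\in\mathcal T_\infty$. Testing the mean against $\mathbf 1$ and using $\|W^+\|_{\rm op}\prec\sqrt N$ gives $\omega_N'\prec1$. Thus $\omega_N=\mathbb E(W_{11}^+)^2+o(1)$, which is bounded away from zero by Lemma C.2. Since $\mathbf 1^\top Y^+=0$ and $W^+X/\sqrt N\in\mathcal T_\infty$, we have entrywise

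$$U^+=\frac{\omega_N}{\sqrt\kappa}\,Y^++\frac{SY^+}{\sqrt K}+O_\prec(1). \tag{D.5}$$

*Proof of Theorem 3.* If $\alpha>2$, then (D.3) and Lemmas A.1 and A.2 give

$$A^+,\quad R^+,\quad U^+,\quad \hat G^\top R^+/\sqrt N\ \in\ \mathcal T_\alpha. \tag{D.6}$$

In particular $|A^+|_2$ and $|R^+|_2$ are $O(1)$, which is (a).

Let $\alpha<2$. For fixed $\mu$ and $p\in\{1,2\}$, Lemma D.2 gives $\sum_ke^{pz^+_{k\mu}}=N^{\max(1,p/\alpha)+o(1)}$ w.h.p. This proves the formula for $K_{\rm eff}$.

For the upper bound on the loss, $\|W^+\|_{\rm op}\prec\sqrt N$ gives $\mathcal L/N\prec1+N^{-2}\sum_{k,\mu}(a^+_{k\mu})^2$. We have

$$\mathbb E(a^+)^2\le K^{2-p}\,\mathbb E(a^+)^p=O(N^{2-p})$$

for $p=1$, and for every $p<\alpha$ by (D.3). Markov's inequality gives the bound.

For the lower bound, take $t=\max(1,1/\alpha)-\delta$. There are $N^{2-\alpha t+o(1)}$ logits above $t\log N$, and each column contains $O_\prec(N^{\alpha\delta})$ of them. So at least $N^{2-\max(\alpha,1)-o(1)}$ columns contain one. By (D.4), each such column has an entry $a^+_{k\mu}\ge N^{1-2\delta}$.

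The entries of $S$ are $\prec1$, and the columns of $Y^+$ have $\ell^1$ norm at most $2K$. Hence the middle term of (D.5) is $O_\prec(\sqrt N)$. In each of these columns, therefore,

$$\|r^{+\mu}\|\ge\sqrt N\,u^+_{k\mu}/\|w_k^+\|\ge N^{1-3\delta}.$$

It follows that $\mathcal L/N\ge N^{2-\max(\alpha,1)-7\delta}$ w.h.p. ∎

## Appendix E. The second step of SGD

We prove Theorem 4, so $\alpha>2$ throughout. Write $\lesssim$ for an inequality that holds w.h.p. up to a factor $N^{o(1)}$. Put

$$a_*=N^{2/\alpha},\qquad \ell=\sqrt N+a_*.$$

By Appendix B, the fresh part of the second batch contributes a matrix in $\mathcal T_\infty$ to the update. Its rows, like those of $W^+$, are $O(\sqrt N)$. We therefore restrict all matrices to the revisited columns. This preserves (D.6), with equivariance now under the permutations preserving that set. The contribution of these columns to (3.2) is

$$H^+=\frac{Y^+R^{+\top}}{\sqrt B}+\frac{(A^+\odot U^+)\hat G^\top}{\sqrt B}-\frac{A^+\operatorname{diag}(\bar u^+)\hat G^\top}{\sqrt B}. \tag{E.1}$$

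W.o.p. $\|\hat G\|_{\rm op}=O(\sqrt N)$, so multiplication by $\hat G^\top/\sqrt B$ increases row norms by at most a constant factor.

By Lemma A.1(d), the rows and columns of the matrices in (D.6) have norm $\lesssim\ell$. Cauchy–Schwarz then gives $\max_\nu|\bar u_\nu^+|\lesssim\ell^2/N$, and the last term of (E.1) has rows $\lesssim\ell^3/N$. If $\alpha>4$, these bounds hold with constants in place of $N^{o(1)}$. In that case Lemma A.1(c) also gives

$$Y^+R^{+\top}/\sqrt B,\quad A^+\odot U^+\ \in\ \mathcal T_{\alpha/2}. \tag{E.2}$$

*Proof of Theorem 4(a).* If $\alpha>8$, Lemma A.1(d) shows that the matrices in (E.2) have rows $O(\sqrt N)$ w.h.p. The same then holds for $W^{++}$, and (B.1) with (A.3) applies. ∎

From now on $2<\alpha<8$. This is exactly the range in which

$$\ell^3\le N^{1-c_1}a_*^2\quad\text{for some }c_1>0\text{ and all large }N. \tag{E.3}$$

### E.1 Few rows become long

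**Lemma E.1.** *We have $\max_k\|w_k^{++}\|\lesssim a_*^2$. For small fixed $\delta>0$, w.h.p. at most $N^{7\delta}$ rows have norm above $a_*^2N^{-\delta}$.*

*Proof.* By (E.3), only the two matrices in (E.2) matter.

If $\alpha>4$, apply Lemma A.1(d) with $L=a_*^2N^{-2\delta}$ and $p_1$ close to $\alpha/2$. The sum of squared excesses is $\lesssim N^2L^{2-\alpha/2}\le a_*^4N^{4\delta}$. Both claims follow, since $\delta$ is arbitrary.

If $\alpha\le4$, it suffices to show that both matrices have Frobenius norm $\lesssim a_*^2$. Take $t<\alpha$ close to $\alpha$. Unnormalized entrywise and Schatten norms decrease with the exponent, so Lemma A.1(a) gives

$$\|A^+\odot U^+\|_F\le\|A^+\|_{\ell^t}\|U^+\|_{\ell^t}\lesssim N^{4/t},$$

$$\|Y^+R^{+\top}\|_F/\sqrt B\le\|Y^+\|_{S_t}\|R^+\|_{S_t}/\sqrt B\lesssim N^{1/2+2/t}\le N^{4/t}.$$

Let $t\to\alpha$. ∎

### E.2 One row becomes long

**Lemma E.2.** *We have $\max_k\|w_k^{++}\|\gtrsim a_*^2$.*

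*Proof.* By Lemma D.2, (A.3) and (D.4), the largest entry of $A^+$ is $a_*N^{o(1)}$ w.h.p. Let $(k,\mu)$ be its position.

We first show that all entries of $SY^+/\sqrt K$ are $\lesssim\sqrt{a_*}$. With $L=a_*N^\delta$, w.h.p. $A^+=\Phi_L(CZ^+)$. In

$$S\big(\Phi_L(CZ^+)-\mathbf 1\mathbf 1^\top\big)/\sqrt K,$$

replace $S$ and $Z^+$ by equivariant $N^{\delta/2}$-Lipschitz approximants, and clip the entries of the former at $N^\delta$. W.h.p. this changes every entry by $o(1)$.

By (A.2), the new entries are $O(N^{2\delta}\sqrt L)$-Lipschitz, and by equivariance they have a common mean. Thus w.h.p. all entries of $SY^+/\sqrt K$ are within $N^{3\delta}\sqrt L$ of each other. The root mean square of any column is at most $\|S\|_{\rm op}\sqrt{KL}/K\lesssim\sqrt L$. As $\delta$ is arbitrary, the claim follows.

Now (D.5) gives $u^+_{k\mu}\gtrsim a_*$. The quantity $|\bar u^+_\mu|\lesssim1+a_*^2/N$ is smaller by a power of $N$, so $d^+_{k\mu}\gtrsim a_*^2$. Project row $k$ of $H^+$ onto $\hat g^\mu$:

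$$\sqrt B\,H^+_k\cdot\hat g^\mu=d^+_{k\mu}\|\hat g^\mu\|^2+\sum_{\nu\ne\mu}d^+_{k\nu}\,\hat g^\nu\cdot\hat g^\mu+\sum_\nu(a^+_{k\nu}-1)\,r^{+\nu}\cdot\hat g^\mu .$$

The first term is $\gtrsim Na_*^2$. In the second, $\hat g^\nu\cdot\hat g^\mu\prec\sqrt N$, and Cauchy–Schwarz gives $\sum_\nu|d^+_{k\nu}|\lesssim\ell^2+\ell^3/\sqrt N$. So the second term is $\lesssim\ell^3$ in absolute value. The third is $\lesssim\sqrt N\ell^2\le\ell^3$, by the row bounds for $A^+$ and $\hat G^\top R^+/\sqrt N$.

By (E.3) the first term dominates. Hence $\|H_k^+\|\gtrsim a_*^2$, which exceeds $\sqrt N$ by a power of $N$. ∎

### E.3 Localization on fresh inputs

We use the following result of Rogozin and Ball, as stated in [17]. If independent variables $g_i$ have densities bounded by $c_2$ and $\sum_i\theta_i^2=1$, then $\sum_i\theta_ig_i$ has density at most $\sqrt2\,c_2$. It applies to a fresh $g$, because the hyperbolic tangent of a Gaussian has bounded density.

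*Proof of Theorem 4(b).* Lemmas E.1 and E.2 give the norm of the longest row. Condition on weights $W^{++}$ satisfying these lemmas and drop the superscript. Put $z_*=a_*^2/\sqrt N$, which is a positive power of $N$. Call a row *long* if its norm exceeds $a_*^2N^{-\delta}$.

By symmetry and the density bound, the logit of the longest row exceeds $z_*N^{-\delta/4}$ with probability $\frac12-o(1)$. By Hoeffding's inequality, all rows that are not long have logits below $z_*N^{-\delta/2}$ with probability $1-o(1)$. When both events occur, the long rows carry all but a superpolynomially small part of the softmax mass. Then $K_{\rm eff}\le2N^{7\delta}$, which proves localization.

For the test loss, the density bound and a union bound show that, outside an event of probability $O(N^{17\delta}/z_*)=o(1)$, any two long rows at distance at least $a_*^2N^{-2\delta}$ have logits differing by at least $N^\delta$. So, with probability $\frac12-o(1)$, the vector $\sum_k\sigma_kw_k$ lies within $2a_*^2N^{-2\delta}$ of the winning row, and that row is long.

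Finally, $f=\sqrt K\big(\sum_k\sigma_kw_k-\bar w\big)$, where $\bar w$ is the average row. SGD leaves $\bar w$ unchanged because $\mathbf 1^\top H=0$, so $\|\bar w\|=O(1)$ w.h.p. Hence

$$a_*^4N^{-3\delta}\le\frac1N\,\mathbb E'\|f(x+\epsilon)-x\|^2\lesssim a_*^4,$$

where the upper bound follows from Lemma E.1. Since $a_*^4=N^{8/\alpha}$ and $\delta$ is arbitrary, the proof is complete. ∎
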